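\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the almost sure recurrence of the maximizing point of the standardized uniform empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger proved that the maximizing point of the standardized uniform empirical process tends in probability to the boundary of the unit interval. We show that this cannot be improved to almost sure convergence, and we characterize the subsequences along which it can. For monotone radii and levels, exact series tests decide whether the maximizing point visits shrinking neighbourhoods of a given interior point infinitely often, and how large or small the supremum can be at these visits.
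\end{abstract}

\section{Introduction and Main Results}

Consider an infinite sequence $X_1,X_2,\ldots$ of independent uniform variables on $(0,1)$, and write $F_n$ for the empirical distribution function of the first $n\ge3$ of them. Put
$$
Q_n(t)=\frac{\sqrt n\,|F_n(t)-t|}{\sqrt{t(1-t)}},\qquad V_n=\sup_{0<t<1}Q_n(t),
$$
and let $\tau_n$ be the smallest $t$ with $\max\{Q_n(t),Q_n(t-)\}=V_n$. With $\log_k$ denoting the $k$-fold iterated logarithm, set
$$
a_n=\sqrt{2\log_2n},\qquad b_n=2\log_2n+\tfrac12\log_3n-\tfrac12\log\pi,\qquad Y_n=a_nV_n-b_n .
$$
Jaeschke \cite{Jaeschke} proves that
\begin{equation}\label{jae}
Y_n\stackrel{\mathcal D}{\rightarrow}Y,\qquad \PP(Y\le y)=\exp\{-2e^{-y}\}.
\end{equation}
Ferger \cite{Ferger} extends this to $(\tau_n,Y_n)\stackrel{\mathcal D}{\rightarrow}(Z,Y)$, where $Z$ is uniform on $\{0,1\}$ and independent of $Y$. In particular,
\begin{equation}\label{escape}
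\min\{\tau_n,1-\tau_n\}\stackrel{\PP}{\rightarrow}0 .
\end{equation}

We determine how much of (\ref{escape}) survives along a single sample path. It turns out that $\tau_n$ returns to every interval infinitely often (i.o.). Our main result gives the exact precision of these returns, jointly with the size of the supremum. Let
$$
w_n=\frac{\log\log n}{n\log n}.
$$

\begin{theorem}\label{T1}
Fix $x\in(0,1)$. Let $(\epsilon_n)$ be non-increasing with $0<\epsilon_n<\min\{x,1-x\}$, and let $(y_n)$ be non-decreasing with $y_n\ge0$. Each of the following events has probability zero if the series next to it converges, and probability one if it diverges:
$$
\begin{array}{lll}
{\rm(i)}&\{|\tau_n-x|\le\epsilon_n\ \text{ i.o.}\},&\sum_n w_n\epsilon_n,\\[2mm]
{\rm(ii)}&\{|\tau_n-x|\le\epsilon_n,\ Y_n\ge y_n\ \text{ i.o.}\},&\sum_n w_n\epsilon_ne^{-y_n},\\[2mm]
{\rm(iii)}&\{|\tau_n-x|\le\epsilon_n,\ Y_n\le-y_n\ \text{ i.o.}\},\quad&\sum_n w_n\epsilon_n\exp\{2y_n-2e^{y_n}\}.
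\end{array}
$$
\end{theorem}

Insert multiples of $(\log_2n)^{-2}(\log_3n)^{-\gamma}$ in (i). In (ii) and (iii) take $x=1/2$, constant $\epsilon_n$, and $y_n=\gamma\log_3n$ and $y_n=\log_4n+\gamma$, respectively, for large $n$. This gives the following laws.

\begin{corollary}\label{C1}
For every $x\in(0,1)$, almost surely (a.s.),
$$
\liminf_{n\to\infty}\,(\log_2n)^2(\log_3n)^\gamma\,|\tau_n-x|=
\begin{cases}0,&\gamma\le1,\\ \infty,&\gamma>1.\end{cases}
$$
For every $\alpha\in(0,1/2)$, as $n\to\infty$ through the random set $\{n:\alpha\le\tau_n\le1-\alpha\}$,
$$
\limsup\frac{Y_n}{\log_3n}=2\qquad\text{and}\qquad\liminf\,(Y_n+\log_4n)=0\qquad\text{a.s.}
$$
\end{corollary}

Thus $V_n/a_n\to1$ along these return times. Along the full sequence $\limsup V_n/a_n=\infty$, simply because $X_n\le1/(n\log n)$ i.o.

The second theorem identifies all sets of sample sizes along which (\ref{escape}) holds almost surely. Along every other infinite set the failure is as complete as possible.

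\begin{theorem}\label{T2}
Let $N\subseteq\mathbb N$ be infinite and non-random. Let $S_N$ be the set of all integers $k\ge3$ such that $k/\log k\le\log n<(k+1)/\log(k+1)$ for some $n\in N$. If
\begin{equation}\label{sub}
\sum_{k\in S_N}\frac{\log k}{k}<\infty,
\end{equation}
then $\min\{\tau_n,1-\tau_n\}\to0$ a.s.\ along $N$. Otherwise the set of limit points in $\mathbb R^2$ of $(\tau_n,Y_n)_{n\in N}$ is a.s.\ the whole strip $[0,1]\times\mathbb R$.
\end{theorem}

For example, along $n_j=\lfloor\exp\{j(\log j)^\gamma\}\rfloor$, $\gamma\ge0$, the convergence (\ref{escape}) is almost sure if and only if $\gamma>1$.

Strong laws for $V_n$ alone go back to Cs\'aki, see Chapter 16 in Shorack and Wellner \cite{SW}. The results on the location that we know of, in \cite{Ferger} and in the study by Gontscharuk, Landwehr and Finner \cite{GLF} of the order statistics responsible for (\ref{jae}), are distributional. In the non-weighted case, almost sure laws for the location of the maximum are given by Cs\'aki, F\"oldes and R\'ev\'esz \cite{CFR} for the Wiener process and by Shi \cite{Shi} for the empirical process. There the location has a limit density on $(0,1)$, so a visit to the interior is not a rare event.

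\begin{remark}
The proofs explain the weights in Theorem \ref{T1}. A visit at time $n$ has probability of order $\epsilon_n/\log n$, and a fresh chance arises whenever $\log n$ has grown by $1/\log\log n$. The series in (iii) contains a factor $e^{2y_n}$ in addition to $\PP(Y\le-y_n)$. The reason is that a low supremum constrains many peaks at once and is therefore shorter-lived.
\end{remark}

\section{The proofs}

The main tool is a maximal inequality in the sample size for the location of the supremum (Lemma \ref{Lmax}). We first pass to a Gaussian field. Fix $x\in(0,1)$ and write
$$
\ell=\log n,\quad a=a_n,\quad b=b_n,\quad h(y)=\frac{b+y}{a},\quad R=\frac\ell2-5\log\ell .
$$
Throughout, $\ell=e^{a^2/2}$ is large. In statements on Gaussian processes $n$ need not be an integer. Positive constants $c,C$ may change from line to line and may depend on $x$ and on the fixed numbers $C_0,\eta$ introduced below. A probability is called \emph{negligible} if it is $O(\ell^{-1}a^{-r})$ for every $r$. We put $\|f\|_A=\sup_A|f|$. The standard normal density $\varphi$ satisfies
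\begin{equation}\label{phi}
\varphi(h(y))=\frac{e^{-y}}{a\ell}\,e^{-(h(y)-a)^2/2},\qquad y\in\mathbb R .
\end{equation}
Moreover, $\partial h(y)/\partial\ell=O(1/\ell)$ uniformly in $|y|\le\sqrt a$.

By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} (see also \cite{CLB}) we may assume that there is a Kiefer process $K$ with
$$
\PP\Big(\sup_t|n(F_n(t)-t)-K(t,n)|>(C\log n+z)\log n\Big)\le Ce^{-cz},\qquad z>0 .
$$
Define
$$
v(t)=\frac12\log\frac{t(1-x)}{(1-t)x},\qquad U_s(v(t))=\frac{e^{-s/2}K(t,e^s)}{\sqrt{t(1-t)}} .
$$
Then $U$ is a stationary centered Gaussian field with covariance $e^{-|s-s'|/2-|v-v'|}$. The points $t_\pm=v^{-1}(\pm R)$ satisfy $nt_-\asymp n(1-t_+)\asymp\ell^{10}$. Hence the event
$$
G_n=\big\{\big|Q_n(t)-|U_\ell(v(t))|\big|\le\ell^{-2}\text{ for all }t\in[t_-,t_+]\big\}
$$
has $\PP(G_n^c)\le Cn^{-2}$, and a.s.\ it occurs for all large $n$.

Each $U_s$ is a copy of the stationary Ornstein--Uhlenbeck process $\xi$ with covariance $e^{-|v-v'|}$. By \emph{mixing} we mean the following standard consequence of the Markov property. The restrictions of $\xi$ to an interval and to a set at distance $z\ge1$ from it are independent up to an error $Ce^{-z}$ in total variation.

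The first lemma is a quantitative form of a classical eigenvalue approximation, compare Newell \cite{Newell}. Let $\mu(h)$ be the smallest Dirichlet eigenvalue of $f\mapsto-f''(z)+zf'(z)$ on $(-h,h)$.

\begin{lemma}\label{Lou}
For finitely many non-overlapping intervals $I_r$ and levels $h,h_r>0$,
\begin{align}
\PP(\|\xi\|_{I_r}\le h_r\text{ for all }r)&\le\exp\Big\{-\sum_r|I_r|\mu(h_r)\Big\},\label{up}\\
\PP(\|\xi\|_{[0,T]}\le h)&\ge(1-\mu(h))e^{-T\mu(h)}.\label{low}
\end{align}
In particular $\PP(\|\xi\|_{[0,T]}>h)\le(T+1)\mu(h)$. Furthermore $\mu(h)=2h\varphi(h)(1+O(h^{-2}))$ as $h\to\infty$, and
\begin{equation}\label{mu}
\ell\mu(h(y))=2e^{-y}(1+O(1/a))\qquad\text{uniformly in }|y|\le\sqrt a .
\end{equation}
\end{lemma}

\begin{proof}
We work in $L^2(\varphi(z)dz)$ and extend functions on $(-h,h)$ by zero. The semigroup of $\xi$ is a contraction. The semigroup killed at $\pm h$ is self-adjoint with norm $e^{-T\mu(h)}$ at time $T$. This gives (\ref{up}). If $\psi\ge0$ is the normalized first eigenfunction, then the left side of (\ref{low}) is at least $\langle1,\psi\rangle^2e^{-T\mu(h)}$. The Gaussian Poincar\'e inequality yields $1-\langle1,\psi\rangle^2\le\langle\psi',\psi'\rangle=\mu(h)$, which proves (\ref{low}).

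With $\Phi$ the normal distribution function, $\chi(z)=\int_{|z|}^h(\Phi(r)-\frac12)/\varphi(r)\,dr$ solves $-\chi''+z\chi'=1$, $\chi(\pm h)=0$. Thus $\langle1,\psi\rangle=\mu(h)\langle\chi,\psi\rangle$. Together with Rayleigh's principle this gives
$$
\frac1{\chi(0)}\le\mu(h)\le\frac{\langle1,\chi\rangle}{\langle\chi,\chi\rangle}\le\frac1{\langle1,\chi\rangle}.
$$
Here $\chi(0)=(1+O(h^{-2}))/(2h\varphi(h))$ and $\chi(0)-\langle1,\chi\rangle\le\int_0^h(1-\Phi)/\varphi\le Ch$. The expansion of $\mu$ follows, and (\ref{phi}) turns it into (\ref{mu}).
\end{proof}

Next we bound the probability that a very short interval contains a near-maximizer. Put
$$
d=a^{-6},\quad I=[-d,d],\quad M=\max_I\xi,\quad M^*=aM-b,\quad g(w)=a^{-3}+a^{-1}|w|^{1/3},
$$
$$
L(\kappa)=\{\|\xi\|_I\le2a,\ \ \xi(w)\le M+\kappa g(w)\text{ for all }|w|\le1\}.
$$

\begin{lemma}\label{Lloc}
For $\kappa\ge1$, $u\in\mathbb R$ and $a^{-2}\le\Delta\le1$,
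$$
\PP(L(\kappa),\ u\le M^*\le u+\Delta)\le C\kappa^6\Delta e^{-u}d/\ell .
$$
\end{lemma}

\begin{proof}
We first show that for $z\le2a$,
\begin{equation}\label{barrier}
\PP\big(\xi(w)\le z+\kappa g(w)\text{ for }0\le w\le a^{-2}\,\big|\,\xi(0)=z\big)\le C\kappa^3a^{-2}.
\end{equation}
The argument is the martingale method for moving boundaries, see Novikov \cite{Novikov} and Denisov, Sakhanenko and Wachtel \cite{DSW}. Write $\xi(w)=e^{-w}\{z+a^{-1}B(a^2(e^{2w}-1))\}$ with a Brownian motion $B$. The event in (\ref{barrier}) implies
$$
B(t)<f(t):=\sigma+(\sigma t)^{1/3}+t\quad\text{for }0\le t\le1,\qquad\sigma=8\kappa^3a^{-2}.
$$
We may assume $\sigma\le1$. Let $T$ be the first time $B$ meets $f$, and let $H(t)=\EE f(T\wedge t)$. Decreasing functionals of $B$ are positively correlated \cite{Pitt}, so optional stopping gives
$$
H(t)=\EE[(f(t)-B(t))^+1_{\{T>t\}}]\ge\sqrt{t/(2\pi)}\;\PP(T>t).
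$$
Therefore $H'(t)=f'(t)\PP(T>t)\le\sqrt{2\pi}f'(t)t^{-1/2}H(t)$ almost everywhere. Since $H(\sigma^2)\le3\sigma$ and $\int_{\sigma^2}^1f'(t)t^{-1/2}dt\le4$, we obtain $\PP(T>1)\le\sqrt{2\pi}H(1)\le C\sigma$. This is (\ref{barrier}).

Now let $\omega=a^3\|\xi-\xi(0)\|_I$ and intersect the event of the lemma with $\{i-1\le\omega<i\}$, $i\ge1$. This imposes three conditions.

First, $a\xi(0)-b\in[u-ia^{-2},u+\Delta]$. By (\ref{phi}) this has probability at most $2i\Delta e^{i-u}/(a^2\ell)$.

Second, $\omega\ge i-1$. Given $\xi(0)\in[-2a,2a]$, this has probability at most $Ce^{-ci^2}$ by the above representation of $\xi$.

Third, $\xi(\pm(d+w))\le\xi(\pm d)+2(i+\kappa)g(w)$ for $0\le w\le a^{-2}$, because $g(d+w)\le2g(w)$. Given $\xi$ on $I$, the two sides are independent. By (\ref{barrier}) the conditional probability is at most $C(i+\kappa)^6a^{-4}$.

Multiply the three bounds and sum over $i$.
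\end{proof}

From now on we treat two cases in parallel. Fix $C_0\ge1$ and put
$$
\begin{array}{lllll}
\text{upper case:}&J=[y,\infty),&y\ge-C_0,&\lambda=1,&q=e^{-y};\\
\text{lower case:}&J=(-\infty,-y],&y\ge0,&\lambda=e^y,&q=e^{-2\lambda}.
\end{array}
$$
The pair $(\epsilon,J)$ is \emph{admissible} if $d\le\epsilon\le C_0$ and $q\ge a^{-8}$. Then $\lambda\le4\log a$. We set
$$
p=\epsilon q/\ell,\qquad\Gamma=\{v:\sqrt\ell\le|v|\le\ell/2-\sqrt\ell\}.
$$
Cover $[-\epsilon,\epsilon]$ by at most $2\epsilon/d$ cells $v_0+I$ with $|v_0|\le\epsilon$. Let $\mathcal A$ be the set of continuous functions $f$ such that, for one of these cells, $f_0=f(v_0+\cdot)$ satisfies
\begin{equation}\label{near}
\|f_0\|_I\ge\|f_0\|_{[-1,1]\cup\Gamma}-a^{-3},\qquad\dist(a\|f_0\|_I-b,J)\le a^{-2}.
\end{equation}

\begin{lemma}\label{Lmax}
If $(\epsilon,J)$ is admissible, then
$$
\PP\big(U_s\in\mathcal A\text{ for some }0\le s\le(a\lambda)^{-2}\big)\le Cp .
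$$
\end{lemma}

\begin{proof}
By stationarity and symmetry it suffices to prove the bound $Cqd/\ell$ for the event that (\ref{near}) holds for some $f_0=U_s$ with $\|U_s\|_I=\max_IU_s$. Take $\xi=U_0$ and $S^*=a\|\xi\|_\Gamma-b$. By Lemma \ref{Lou} the events $\{\|\xi\|_I>2a\}$ and $\{S^*<-\sqrt a\}$ have negligible probability, and we discard them. For $\kappa\ge1$ let
$$
A(\kappa)=L(\kappa)\cap\{\dist(M^*,J)\le\kappa/\lambda,\ \ -\sqrt a\le S^*\le M^*+\kappa/\lambda\}.
$$
We claim that
\begin{equation}\label{static}
\PP(A(\kappa))\le Ce^{C\kappa}qd/\ell .
\end{equation}
In the upper case, sum Lemma \ref{Lloc} with $\Delta=1$ over $u=y-\kappa+i$, $i\ge0$.

In the lower case, mixing allows us to treat the restrictions of $\xi$ to $[-1,1]$ and to $\Gamma$ as independent, at a negligible cost. Put $u_i=-y+(\kappa-i)/\lambda$, $i\ge0$. By Lemma \ref{Lloc},
\begin{equation}\label{slab}
\PP(L(\kappa),\ u_{i+1}\le M^*\le u_i)\le C\kappa^6e^id/\ell .
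\end{equation}
For all real $u$ we have $\PP(-\sqrt a\le S^*\le u)\le2\exp\{-2(1-C/a)e^{-u}\}$. This follows from Lemma \ref{Lou} if $|u|\le\sqrt a$ and is trivial otherwise. Since $\exp\{-u_i-\kappa/\lambda\}\ge\lambda+i-2\kappa$, we get
\begin{equation}\label{far}
\PP(-\sqrt a\le S^*\le u_i+\kappa/\lambda)\le Cqe^{4\kappa-3i/2}.
\end{equation}
Summing the products of (\ref{slab}) and (\ref{far}) proves (\ref{static}).

Next write $e^{s/2}U_s=\xi+D_s$. Then $D_s=W(e^s-1,\cdot)$, where the Gaussian field $W$ is independent of $\xi$ and has covariance $\min\{r,r'\}e^{-|v-v'|}$. Let $v^*$ be the smallest maximizer of $|\xi|$ on $\Gamma$. Let $\zeta$ be the least number such that, for all $0\le s\le(a\lambda)^{-2}$ and $|w|\le1$,
$$
|D_s(0)|\le\frac\zeta{a\lambda},\qquad|D_s(v^*)|\le\frac\zeta{a\lambda},\qquad|D_s(w)-D_s(0)|\le\frac{\zeta|w|^{1/3}}{a\lambda}.
$$
The field $W$ is locally H\"older continuous of order $1/3$ and obeys Brownian scaling in its first variable. Hence Fernique's theorem gives $\PP(\zeta\ge j-1\,|\,\xi)\le Ce^{-cj^2}$ for $j\ge1$.

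If $\zeta\le j$ and our event occurs at $s$, then (\ref{near}) yields
\begin{align*}
\xi(w)&\le M+ja^{-1}(d^{1/3}+|w|^{1/3})+2a^{-3},\qquad|w|\le1,\\
\|\xi\|_\Gamma&\le M+3j/(a\lambda)+2a^{-3}.
\end{align*}
Moreover $\big|\|U_s\|_I-M\big|\le(2j+1)/(a\lambda)$, because $|M|\le2a$. So $A(5j)$ occurs. By (\ref{static}) the probability in question is at most $C\sum_je^{Cj-cj^2}qd/\ell\le Cqd/\ell$.
\end{proof}

Let $\ell\le\log m\le\ell+(a\lambda)^{-2}$. On the event $\{|v(\tau_m)|\le\epsilon,\ Y_m\in J\}\cap G_m$ we have, for continuous $f$,
\begin{equation}\label{transfer}
\|f-U_{\log m}\|_{[-R,R]}\le\ell^{-2}\quad\Longrightarrow\quad f\in\mathcal A .
\end{equation}
Indeed, the norms of $f$ on $[-R,R]$ and on a cell containing $v(\tau_m)$ both lie within $2\ell^{-2}$ of $V_m$. Also, $h(\pm y)$ changes by $O(1/\ell)$ when $\ell$ is replaced by $\log m$. Consequently Lemma \ref{Lmax} gives, for admissible $(\epsilon,J)$,
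\begin{equation}\label{block}
\PP\Big(\bigcup_{\ell\le\log m\le\ell+(a\lambda)^{-2}}\{|v(\tau_m)|\le\epsilon,\ Y_m\in J\}\cap G_m\Big)\le Cp .
\end{equation}

A single sample size already attains this order. Fix $\eta\in(0,1]$. Put $J^*=[y,y+\eta]$ in the upper case and $J^*=[-y-\eta,-y]$ in the lower case, and let
$$
E_n=\{|v(\tau_n)|\le\epsilon,\ Y_n\in J^*\}\cap G_n .
$$

\begin{lemma}\label{Llow}
If $(\epsilon,J)$ is admissible and $\epsilon\le1$, then $\PP(E_n)\ge cp$.
\end{lemma}

\begin{proof}
Take $\xi=U_\ell$ and $T=\ell/\lambda$. Let $u_1<u_2$ be the two points of $J$ at distances $\eta/(3\lambda)$ and $2\eta/(3\lambda)$ from its end point, and let $h_i=h(u_i)$. Consider
$$
\Omega_1=\{h_1<\|\xi\|_{[0,T]}\le h_2,\ \ \|\xi\|_{[-R-1,0]\cup[T,T+R+1]}\le h_1\}.
$$
On the two intervals of length $\sqrt\ell$ adjacent to $[0,T]$, the level $h_1$ is exceeded with probability $O(\lambda/\sqrt\ell)$. Thus mixing and Lemma \ref{Lou} give
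$$
\PP(\Omega_1)\ge\big[e^{-T\mu(h_2)}-e^{-T\mu(h_1)}-\mu(h_2)\big]\cdot\tfrac12e^{-\ell\mu(h_1)}-O(\lambda/\sqrt\ell).
$$
By (\ref{mu}) the two factors are at least $cq$ and $c$ in the upper case, and at least $c/\lambda$ and $cq$ in the lower case. So $\PP(\Omega_1)\ge cq/\lambda$.

We localize the maximizer by a shift argument in the spirit of Samorodnitsky and Shen \cite{SS}. Put
$$
\Omega_2(w)=\{h_1<\|\xi\|_{[w-\epsilon/2,w+\epsilon/2]}=\|\xi\|_{[w-R,w+R]}\le h_2\}.
$$
On $\Omega_1$, the event $\Omega_2(w)$ occurs for all $w$ in a subinterval of $[-1,T+1]$ of length $\epsilon$. By Fubini's theorem and stationarity,
$$
\PP(\Omega_2(0))\ge\epsilon\,\PP(\Omega_1)/(T+2)\ge cp .
$$

We remove two events of negligible probability from $\Omega_2(0)$. The first is that $|\xi(R)|$ or $|\xi(-R)|$ exceeds $a/3$. By mixing, its intersection with $\{\|\xi\|_{[-1,1]}>h_1\}$ has probability at most $C\mu(h_1)e^{-a^2/18}+Ce^{-R}$.

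The second is that $\|\xi\|_{[-\epsilon/2,\epsilon/2]}$ lies within $2\ell^{-2}$ of $\|\xi\|_{[-R,-\epsilon]}$ or of $\|\xi\|_{[\epsilon,R]}$. By reversibility it suffices to treat the left interval. Condition on $\xi$ to the left of $-\epsilon$ and on the process $\xi(w)-e^{-(w+\epsilon/2)}\xi(-\epsilon/2)$, $w\ge-\epsilon/2$. Then $\xi(-\epsilon/2)$ is normal with variance at least $\epsilon/2$. The maxima of $\xi$ and $-\xi$ on $[-\epsilon/2,\epsilon/2]$ are monotone functions of this variable with absolute slope at least $1/e$. So the probability is at most $C\ell^{-2}\epsilon^{-1/2}$.

Intersecting what remains with $G_n$, we find that the following event $\Omega_3$ has probability at least $cp$:
$$
V:=\sup_{[t_-,t_+]}Q_n>\sup_{\epsilon\le|v(t)|\le R}Q_n(t),\qquad aV-b\in J^*,\qquad Q_n(t_\pm)\le a/2 .
$$
It depends only on the restriction of $F_n$ to $[t_-,t_+]$. Given this restriction, the $k=nF_n(t_-)$ observations below $t_-$, divided by $t_-$, form a uniform sample. Denote its empirical distribution function by $\tilde F_k$ and its standardized supremum by $\tilde V_k$. For $t=rt_-$, $0<r<1$,
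$$
n(F_n(t)-t)=k(\tilde F_k(r)-r)+(k-nt_-)r .
$$
On $\Omega_3$ we have $k\sim nt_-\asymp\ell^{10}$ and hence $\sup_{t\le t_-}Q_n(t)\le(1+o(1))(\tilde V_k+a/2)$. Since $a_k=o(a)$, (\ref{jae}) shows that $\tilde V_k/a\to0$ in conditional probability, uniformly on $\Omega_3$. The same argument applies above $t_+$. So with conditional probability at least $1/2$ we have $Q_n\le3a/4<V$ outside $[t_-,t_+]$. In that case $V_n=V$ and $|v(\tau_n)|\le\epsilon$. Thus $\PP(E_n)\ge\frac12\PP(\Omega_3)-\PP(G_n^c)\ge cp$.
\end{proof}

In the next lemma primes refer to a second sample size $n'>n$, and $\delta=\ell'-\ell$.

\begin{lemma}\label{Lpair}
Let $(\epsilon,J)$ and $(\epsilon',J')$ be admissible for $n$ and $n'$, with $\epsilon,\epsilon'\le1$.

{\rm(a)} If $\delta>a^4$, then $\PP(E_n\cap E_{n'})\le Cpp'+C(n')^{-3}$.

{\rm(b)} If $\delta\le a^4$ and $(\epsilon,J)=(\epsilon',J')$, then
$$
\PP(E_n\cap E_{n'})\le Cp\exp\big\{-c\lambda\min\{a\sqrt\delta,1\}-ca^2\min\{\delta,1\}\big\}.
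$$
\end{lemma}

\begin{proof}
Write $U_\ell=\xi$ and $U_{\ell'}=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\rho=e^{-\delta/2}$ and $\xi'$ is an independent copy of $\xi$.

(a) Here $\rho\le(\ell')^{-4}$. Outside an event of probability $O((n')^{-3})$, the norms of $\xi$ and $\xi'$ on $[-R',R']$ are at most $\ell'$, so that $\|U_{\ell'}-\xi'\|_{[-R',R']}\le(\ell')^{-2}$. By (\ref{transfer}), $E_n\cap E_{n'}$ then implies $\xi\in\mathcal A$ and $\xi'\in\mathcal A'$. Apply Lemma \ref{Lmax} to these independent events.

(b) On $E_n\cap E_{n'}$ we have $\xi\in\mathcal A$. Moreover, the norms of $U_\ell$ and $U_{\ell'}$ on $[-1,1]$ lie within $2/a$ of one and the same number exceeding $a/2$. Hence $\sqrt{1-\rho^2}\,\|\xi'\|_{[-1,1]}\ge(1-\rho)a/2-4/a$. As $1-\rho\asymp\min\{\delta,1\}$, independence and the Gaussian tail of $\|\xi'\|_{[-1,1]}$ give
\begin{equation}\label{pair1}
\PP(E_n\cap E_{n'})\le Cp\exp\{-ca^2\min\{\delta,1\}\}.
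\end{equation}
This settles the upper case, where $\lambda=1$.

In the lower case put $u=-y+1/\lambda$ and $\Omega=\{\|U_\ell\|_\Gamma\le h(u),\ \|U_{\ell'}\|_\Gamma\le h(u)\}$. We claim that
\begin{equation}\label{two}
\PP(\Omega)\le Cq\exp\{-c\lambda\min\{a\sqrt\delta,1\}\}.
\end{equation}
Let $\beta=\sqrt{(1-\rho)/2}$ and $\theta=a\beta$. By the Wiener chaos expansion, $\PP(\Omega)$ is a power series in $\rho$ with non-negative coefficients, and so it is non-increasing in $\theta$. It therefore suffices to prove $\PP(\Omega)\le Cqe^{-c\lambda\theta}$ for $\theta$ below a small constant.

Represent $U_\ell$ and $U_{\ell'}$ as $\sqrt{1-\beta^2}\,\xi_1\pm\beta\xi_2$ with independent copies $\xi_1,\xi_2$ of $\xi$. Then $\Omega$ says that $\sqrt{1-\beta^2}\,|\xi_1|+\beta|\xi_2|\le h(u)$ on $\Gamma$. The set $\Gamma$ contains $\ell-O(\sqrt\ell)$ intervals $[r,r+1]$, $r\in\mathbb Z$. Mark those on which $|\xi_2|\ge1$ throughout. By mixing and Chebyshev's inequality there is an absolute constant $c_1>0$ such that at least $c_1\ell$ intervals are marked, except with probability $O(1/\ell)$. On $\Omega$ we have $|\xi_1|\le h(u+2\theta^2)$ on all these intervals, and $|\xi_1|\le h(u+2\theta^2-\theta)$ on the marked ones. Conditioning on $\xi_2$ and using (\ref{up}) and (\ref{mu}), we obtain
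$$
\PP(\Omega)\le\exp\{-2(1-C/a)e^{-u-2\theta^2}(1+c_1\theta)\}+O(1/\ell).
$$
Here $e^{-u}\ge\lambda-1$, and $e^{-2\theta^2}(1+c_1\theta)\ge1+c_1\theta/2$ for small $\theta$. Since $\lambda\le4\log a$, (\ref{two}) follows.

On $E_n\cap E_{n'}$, shift both processes to a cell containing $v(\tau_n)$ and change their sign if necessary. Then $\Omega$ occurs. Up to negligible events $A(5)$ occurs too, by the proof of Lemma \ref{Lmax} with $s=0$. Repeat the proof of (\ref{static}) for $A(5)\cap\Omega$, noting that $\Omega$ depends only on $\xi'$ and on the restriction of $\xi$ to $\Gamma$. The bound (\ref{far}) may now be replaced by the minimum of (\ref{far}) and (\ref{two}). This minimum is at most their geometric mean with weights $5/6$ and $1/6$, that is, at most
$$
Cqe^{-5i/4}\exp\{-c\lambda\min\{a\sqrt\delta,1\}\}.
$$
Multiply by (\ref{slab}) and sum over $i$ and over the cells. This gives $\PP(E_n\cap E_{n'})\le Cp\exp\{-c\lambda\min\{a\sqrt\delta,1\}\}$. The geometric mean of this bound and (\ref{pair1}) is the assertion.
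\end{proof}

\begin{lemma}\label{Lbc}
Let $n_1<n_2<\ldots$, and let $(\epsilon_i,J_i)$ be admissible for $n_i$, with $\epsilon_i\le1$. Write $\ell_i,\lambda_i,p_i$ for the associated quantities. Assume there is a constant $c>0$ such that, whenever $i<j$ and $\ell_j-\ell_i\le a_{n_i}^4$,
$$
(\epsilon_i,J_i)=(\epsilon_j,J_j)\qquad\text{and}\qquad\ell_j-\ell_i\ge c\,(j-i)(a_{n_i}\lambda_i)^{-2}.
$$
If $\sum_ip_i=\infty$, then a.s.\ $|v(\tau_{n_i})|\le\epsilon_i$ and $Y_{n_i}\in J_i^*$ for infinitely many $i$.
\end{lemma}

\begin{proof}
We may assume that $n_1$ is large. Fix $i$ and write $a=a_{n_i}$, $\lambda=\lambda_i$. By Lemma \ref{Lpair}(b), the sum of $\PP(E_{n_i}\cap E_{n_j})$ over all $j>i$ with $\ell_j-\ell_i\le a^4$ is at most
$$
Cp_i\Big(\sum_{r\ge1}e^{-c\sqrt r}+e^{-c\lambda}\sum_{r\ge1}e^{-cr/\lambda^2}+a^6\lambda^2e^{-ca^2}\Big)\le Cp_i .
$$
For the other pairs use Lemma \ref{Lpair}(a), whose error terms have a finite sum. By Lemma \ref{Llow}, $\Sigma_k:=\sum_{i\le k}\PP(E_{n_i})\to\infty$ and
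$$
\sum_{i,j\le k}\PP(E_{n_i}\cap E_{n_j})\le C(\Sigma_k^2+\Sigma_k+1).
$$
The Kochen--Stone lemma \cite{KS} gives $\PP(E_{n_i}\text{ i.o.})>0$. So the event in the assertion has positive probability. It is invariant under finite permutations of the observations, and the Hewitt--Savage law completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (i) follows from (ii) and (iii) with $y_n=0$. We prove (ii) and (iii) together, as the upper and the lower case. Note that $|v(t)|\le\epsilon_n$ implies $|t-x|\le\epsilon_n$, and that the latter implies $|v(t)|\le C\epsilon_n$ with $C$ independent of $n$.

Let $z_n=\epsilon_n\lambda^2q$, with $\lambda$ and $q$ computed from $y_n$. Both $\epsilon_n$ and $\lambda^2q$ are non-increasing in $n$ and at most one. The series in question is $\sum w_nz_n$. Put $m_k=\lceil\exp\{2^k\}\rceil$. Since $\sum_{m_k\le n<m_{k+1}}w_n\asymp k$, the series converges if and only if $\sum_kkz_{m_k}$ does. For large $k$ and $2^{k-1}\le\ell\le2^{k+1}$ we have $k\le a^2\le2k$.

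Suppose that the series converges. For $m_k\le n<m_{k+1}$ we enlarge the events as follows. Replace $\epsilon_n,y_n$ by their values at $m_k$. If then $\epsilon<k^{-3}$, raise $\epsilon$ to $k^{-3}$. If $q<k^{-4}$, lower $y$ until $q=k^{-4}$. The new parameters are admissible and satisfy $\epsilon\lambda^2q\le z_{m_k}+k^{-3}$. Cover $[2^k,2^{k+1}]$ by at most $C2^kk\lambda^2$ intervals of length $(2k\lambda^2)^{-1}$, and apply (\ref{block}) with radius $C\epsilon$ to each. The probability that our event occurs together with $G_n$ for some $n\in[m_k,m_{k+1})$ is thus at most $Ck(z_{m_k}+k^{-3})$. This is summable, and the Borel--Cantelli lemma applies.

Suppose that the series diverges. Then $\sum kz_{m_k}$ still diverges when restricted to the large $k$ of a suitable parity with $z_{m_k}\ge k^{-3}$. For such $k$ the parameters at $m_k$ satisfy $\epsilon\ge k^{-3}$ and $q\ge k^{-4}$. Choose at least $c2^kk\lambda^2$ integers whose logarithms lie in $[2^{k-1},2^k]$ and are at least $(k\lambda^2)^{-1}$ apart, and give them these parameters. The parameters are admissible, and by the parity restriction logarithms belonging to different $k$ are more than $a^4$ apart. The integers chosen for $k$ contribute at least $ckz_{m_k}$ to $\sum p_i$. So Lemma \ref{Lbc} applies. Each of these integers $n$ satisfies $n\le m_k$, whence $\epsilon_{m_k}\le\epsilon_n$ and $y_{m_k}\ge y_n$. The assertion follows.
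\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
On the $k$-th interval $[k/\log k,(k+1)/\log(k+1))$ we have $1/\ell\asymp(\log k)/k$, and its length is of exact order $a^{-2}$. (These are the blocks of Erd\H{o}s \cite{Erdos}.)

Assume (\ref{sub}). Take $x=1/2$ and an arbitrary fixed $\epsilon>0$, and apply (\ref{block}) with $y=0$ in both cases. The probability that $\{|v(\tau_n)|\le\epsilon\}\cap G_n$ occurs for some $n$ with $\log n$ in the $k$-th interval is at most $C(\log k)/k$. By the Borel--Cantelli lemma $|v(\tau_n)|\to\infty$ a.s.\ along $N$, which is the first assertion.

If (\ref{sub}) fails, then the series diverges over the even or over the odd $k\in S_N$. Choose one $n\in N$ for each such large $k$. Between two consecutive values of $\log n$ lies a complete interval of the partition, so the spacing condition of Lemma \ref{Lbc} holds. Apply that lemma in the upper case, with fixed rational $x\in(0,1)$, $y\in\mathbb R$ and $\epsilon,\eta\in(0,1]$. Almost surely, each of the countably many rectangles $[x-\epsilon,x+\epsilon]\times[y,y+\eta]$ contains $(\tau_n,Y_n)$ for infinitely many $n\in N$. Hence every point of $[0,1]\times\mathbb R$ is a limit point, and clearly there are no others.
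\end{proof}

\end{document}
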